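# Sharp lag tolerance of the heavy traffic limit of the multi-level single server queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Miyazawa and Sakuma found the heavy traffic limit of the stationary distribution of a queue whose arrival and service speeds change simultaneously when its length, of order $n^{1/2}$, crosses a threshold. We ask how far this simultaneity can be relaxed, keeping their second moment and heavy traffic conditions and defining the steady state by time averages.

Their limit persists if the two speeds respond with lags that are $o(n)$ and differ by $o(n^{1/2})$. The order $n^{1/2}$ is sharp for every such queue whose limiting speeds are not all equal: if only one of the two speeds lags, their limit holds if and only if the lag is $o(n^{1/2})$. For a one-sided lag $\delta n^{1/2}$, we compute the limit that replaces theirs, under a spacing condition on the thresholds that is void for two levels.

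**Keywords:** multi-level queue, delayed information, stationary distribution, heavy traffic, basic adjoint relationship, sharp threshold.

## 1 Introduction

In the multi-level queue of Atar and Miyazawa [2], two renewal processes generate arrivals and services. Both run at speeds determined by the level that contains the current queue length. In the $n$-th system of a heavy traffic sequence, the levels have widths of order $n^{1/2}$, and crossing one takes a time of order $n$. Kobayashi, Miyazawa and Sakuma [7] proved that the scaled stationary distribution converges to an explicit piecewise exponential distribution $\nu$. They later treated more general queue-length dependent speeds [9].

In these results the speeds may jump by an amount of order one, yet they must agree up to $O(n^{-1/2})$ at all times. The arrival stream and the server must therefore switch at the same instant, although they are usually controlled by different parties. We determine how much of this requirement can be given up.

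Lags of order $o(n)$ vanish under diffusion scaling, which suggests that all of them are harmless. On the other hand, the queue recrosses each threshold many times, and every crossing leaves the speeds out of balance, which suggests that even a bounded lag is felt. Neither guess is right. If one speed lags and the limiting speeds are not all equal, the limit $\nu$ holds exactly when the lag is $o(n^{1/2})$, that is, small compared with a typical waiting time. This is Theorem 3.1. Its lower bound covers any number of levels, any pattern of such speeds, and arbitrarily long lags. Theorem 3.2 gives the limit at the critical order under a spacing condition.

The closest earlier work with memory in the speeds is [8], which treats a two-level $M/M/1$ queue with separate upward and downward switching thresholds. There the two speeds still switch together. Delayed queue length information has been studied for fluid models in [10] and for load balancing in heavy traffic in [1]. To our knowledge, a lag between the two speeds of a multi-level queue has not been considered.

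We use the decomposition of renewal processes of Daley and Miyazawa [5], as applied in [2], and an asymptotic basic adjoint relationship (BAR) in the spirit of [3, 7]. The quantity that absorbs the lag is modeled on the first integral of the delay equation of Cooke and Yorke [4].

Section 2 defines the model. The results are stated in Section 3 and proved in Section 4. Section 5 lists what remains open.

## 2 Preliminaries and assumptions

### 2.1 Multi-level queues with lags

Fix $K\ge2$. In the $n$-th system, thresholds $0<\ell^{(n)}_1<\dots<\ell^{(n)}_{K-1}$ divide $[0,\infty)$ into levels $1,\dots,K$. Each threshold belongs to the level below it. For $k$ in level $i$, put $\lambda^{(n)}(k)=\lambda_i^{(n)}>0$ and $\mu^{(n)}(k)=\mu^{(n)}_i>0$.

Let $A$ and $S$ be delayed renewal processes with positive initial delays and later intervals $T_A(j),T_S(j)$, $j\ge1$. Given lags $\tau^{(n)}_e,\tau^{(n)}_d\ge0$, the queue length is defined by
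$$
L(t)=L(0)+N_e(t)-N_d(t),\qquad N_e(t)=A(U(t)),\qquad N_d(t)=S(V(t)),
$$
$$
U(t)=\int_0^t\lambda^{(n)}\big(L(u-\tau_e^{(n)})\big)du,\qquad V(t)=\int_0^t\mu^{(n)}\big(L(u-\tau_d^{(n)})\big)1(L(u)>0)\,du .
$$
Zero lags give the model of [7]. Put $\tau^{(n)}=\tau^{(n)}_e\vee\tau^{(n)}_d$. The lag is *one-sided* if $\tau_d^{(n)}=0$ for all $n$ (the arrivals lag) or $\tau_e^{(n)}=0$ for all $n$ (the server lags).

Let $R_e(t)$ and $R_d(t)$ be the residual times of $A$ at $U(t)$ and of $S$ at $V(t)$. The initial state consists of $R_e(0)$, $R_d(0)$ and a right-continuous step path of $L$ on $[-\tau^{(n)},0]$. It is arbitrary, but independent of the $T_A(j)$ and $T_S(j)$.

### 2.2 Heavy traffic assumptions

The following conditions, taken from [7], are assumed throughout.

- **(2.a)** The sequences $T_A(j)$ and $T_S(j)$ are positive, i.i.d. and independent of each other. They have unit means and finite variances $\sigma_A^2,\sigma_S^2$, with $\sigma_A^2+\sigma_S^2>0$.
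- **(2.b)** $\lambda_i^{(n)}=\lambda_i+\widehat\lambda_in^{-1/2}+o(n^{-1/2})$ and $\mu_i^{(n)}=\lambda_i+\widehat\mu_in^{-1/2}+o(n^{-1/2})$, where $\lambda_i>0$. With $b_i=\widehat\lambda_i-\widehat\mu_i$, we have $b_K<0$.
- **(2.c)** $n^{-1/2}\ell_i^{(n)}\to\ell_i$, where $0=\ell_0<\ell_1<\dots<\ell_{K-1}<\ell_K=\infty$.

Let $S_i=(\ell_{i-1},\ell_i)$, $\sigma_i^2=\lambda_i(\sigma_A^2+\sigma_S^2)$ and $\beta_i=2b_i/\sigma_i^2$. Let $\sigma(x)$ and $\beta(x)$ be the corresponding step functions, and put $B(x)=\int_0^x\beta(z)dz$. The limit found in [7] is
$$
\nu(dx)=\frac{w_0(x)}{\sigma^2(x)}dx,\qquad w_0(x)=\text{const}\cdot e^{B(x)},\qquad x\ge0 .
$$

### 2.3 Steady state

Let $\nu^{(n)}$ be any weak limit point, as $T\to\infty$, of
$$
\frac1T\int_0^T\mathbb P\big(n^{-1/2}L(t)\in\cdot\,\big)dt .
$$
Such a limit point exists for large $n$ by Lemma 4.1. If the system is stationary, it is the scaled stationary distribution. The theorems hold for every choice of initial states and limit points.

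## 3 Main results

**Theorem 3.1.** *Assume (2.a)–(2.c).*

*(i) If $\tau^{(n)}=o(n)$ and $\tau_e^{(n)}-\tau_d^{(n)}=o(n^{1/2})$, then $\nu^{(n)}\Rightarrow\nu$.*

*(ii) Suppose that the lag is one-sided and that $\lambda_1,\dots,\lambda_K$ are not all equal. Then $\nu^{(n)}$ does not converge to $\nu$ along any subsequence on which $n^{-1/2}\tau^{(n)}$ is bounded away from zero. Hence*
$$
\nu^{(n)}\Rightarrow\nu\quad\text{if and only if}\quad\tau^{(n)}=o(n^{1/2}).
$$

**Remark 3.1.** There is no comparable tolerance in space. Take exponential $T_A,T_S$, zero lags and $K=2$, and let the server switch one customer later than the arrivals. The birth–death formula shows that the jump of the limiting density by the factor $\lambda_1/\lambda_2$ at $\ell_1$ disappears. In contrast, (i) permits lags during which the queue length fluctuates by an unbounded number of customers.

For a one-sided lag, define
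$$
\gamma_i=\lambda_i-\lambda_1\ \text{ if the arrivals lag},\qquad\gamma_i=\lambda_1-\lambda_i\ \text{ if the server lags}.
$$
Call $\ell_i$ *attracting* if $\gamma_{i+1}>\gamma_i$ and *repelling* if $\gamma_{i+1}<\gamma_i$. For $\delta>0$, put $a_i=\delta(\gamma_{i+1}-\gamma_i)$ and $r_i=(-a_i)\vee0$.

If $\ell_i$ is repelling, let $x_i$ be the point of $[\ell_i-r_i,\ell_i+r_i]$ nearest to $x$, and set
$$
\varphi_i(x)=\Big|\int_{\ell_i}^{x_i}e^{-B(z)}dz\Big| .
$$
Otherwise, set $\varphi_i(x)=\exp\big(a_iB_i(1)1(x>\ell_i)\big)$, where
$$
B_i(u)=\int_0^u\frac{2[(1-v)b_i+vb_{i+1}]}{(1-v)\sigma_i^2+v\sigma_{i+1}^2}\,dv .
$$

**Theorem 3.2.** *Assume (2.a)–(2.c). Suppose that the lag is one-sided, that $n^{-1/2}\tau^{(n)}\to\delta\in(0,\infty)$, and that*
$$
r_{i-1}+r_i<\ell_i-\ell_{i-1},\qquad 2\le i\le K-1. \tag{3.1}
$$
*Put $w_\delta(x)=e^{B(x)}\prod_{i<K}\varphi_i(x)$. Then $\nu^{(n)}\Rightarrow\nu_\delta$. Up to a common normalizing constant, $\nu_\delta$ consists of the density $w_\delta(x)/\sigma^2(x)$ on $[0,\infty)$ and, at each attracting threshold $\ell_i$, an atom of mass*
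$$
w_\delta(\ell_i)\,a_i\int_0^1\frac{e^{a_iB_i(u)}}{(1-u)\sigma_i^2+u\sigma_{i+1}^2}\,du .
$$

**Remark 3.2.** Condition (3.1) holds for every $\delta$ if $K=2$ or if no threshold is repelling. It always holds for small $\delta$. At a repelling threshold the density vanishes. The queue jumps to $\ell_i+r_i$ when it arrives from below, and to $(\ell_i-r_i)\vee0$ when it arrives from above. This produces a hysteresis which, unlike that of [8], is not built into the switching rule.

**Remark 3.3.** The failure can be as large as possible. Let $K=2$, let $b_1>0$, and let $\ell_1$ be attracting. Then $\max_uB_1(u)>0\vee B_1(1)$, so $\nu_\delta(\{\ell_1\})\to1$ as $\delta\to\infty$, whereas $\nu$ has no atoms.

## 4 Proofs of Theorems 3.1 and 3.2

We mostly suppress the index $n$. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. A term $o_P(1)$ tends to zero in probability, uniformly over the bounded range of times considered.

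### 4.1 Basic facts

Put $\varepsilon=\tau/n$ and $\delta_n=\tau/\sqrt n$. Let $X(t)=n^{-1/2}L(nt)$, and let $J(t)$ be the level of $L(nt)$. Let $\mathcal F_t$ be generated by the initial state and the path of $(L,R_e,R_d)$ up to time $nt$. Define
$$
\begin{aligned}
R(t)&=n^{-1/2}\big(R_d(nt)-R_e(nt)\big),\\
M(t)&=n^{-1/2}\Big[\sum_{j\le N_e(nt)}(1-T_A(j))-\sum_{j\le N_d(nt)}(1-T_S(j))\Big],\\
I(t)&=n^{-1/2}\int_0^{nt}\mu^{(n)}(L(u-\tau_d))1(L(u)=0)\,du,\\
Q(t)&=n^{-1/2}\Big[\int_{nt-\tau_e}^{nt}(\lambda^{(n)}(L(u))-\lambda_1)du-\int_{nt-\tau_d}^{nt}(\mu^{(n)}(L(u))-\lambda_1)du\Big].
\end{aligned}
$$
We have $R_e(t)=R_e(0)+\sum_{j\le N_e(t)}T_A(j)-U(t)$, and likewise for $R_d$. Hence $Y=X+R+Q$ satisfies
$$
Y(t)=Y(0)+\Xi(t)+I(t),\qquad \Xi(t)=\int_0^tb^{(n)}_{J(u)}du+M(t), \tag{4.1}
$$
where $b_i^{(n)}=\sqrt n(\lambda_i^{(n)}-\mu_i^{(n)})\to b_i$. Thus $Y$ does not see the imbalance caused by the lags. Moreover,
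$$
|Q|\le\bar q:=C\big(n^{-1/2}|\tau_e-\tau_d|+\varepsilon\big). \tag{4.2}
$$

**Lemma 4.1.** *For large $n$, $z\ge1$ and $x\ge C(1+\bar q)$,*
$$
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(R_e(t)+R_d(t)>z)dt\le\frac Cz,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(X(t)>x)dt\le\frac Cx .
$$

*Proof.* By Fatou's lemma, we may condition on the initial state. The first arrival and the first departure then occur by a deterministic time.

During the interval generated by $T_A(j)$, the residual $R_e$ exceeds $z$ for a time at most $C(T_A(j)-z)^+$, whose mean is at most $C/z$. Wald's identity gives the bound for $R_e$, and in the same way for $R_d$ at busy times. If the queue is empty after exactly $j\ge1$ departures, then $R_d=T_S(j)$, and this event does not depend on $T_S(j)$. So, for large $t$,
$$
\mathbb P(L(t)=0,\,R_d(t)>z)\le1/z. \tag{4.3}
$$
This proves the first bound.

Let $y\ge2(\ell_{K-1}+1+\bar q)$. Take a smooth convex $f\ge0$ with $f'=0$ below $y$, $f'=1$ above $2y$, and $f''\le2/y$. The jumps of $M$ are centered given the past, so (4.1) gives
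$$
0\le f(Y(0))+\mathbb E\int_0^Tb_J^{(n)}f'(Y)dt+\frac{C(T+1)}y+\mathbb E\int_0^Tf'(Y)dI .
$$
If $Y>y$ and $J<K$, then $R_d>y\sqrt n/2$. Since $I$ grows at rate at most $C\sqrt n$, (4.3) shows that the last term grows at asymptotic rate at most $C/y$. Also,
$$
b_J^{(n)}f'(Y)\le-c\,1(Y>2y)+C\,1(R_d>y\sqrt n/2).
$$
The time average of $\mathbb P(Y>2y)$ is therefore asymptotically at most $C/y$. Finally, $X>3y$ implies $Y>2y$ or $R_e>y\sqrt n/2$. ∎

We now move the origin of unscaled time to an independent uniform point of $[0,T_n]$. The shifted system is of the same type. By choosing $T_n\ge n(n+\tau)$ suitably, we obtain the following properties.

- The law of $X(0)$ is within $1/n$ of $\nu^{(n)}$ in the Prokhorov metric.
- $R_e(0)+R_d(0)\le n^{1/8}$ w.h.p.
- For each $T$, the systems seen from scaled times $0$ and $t$ differ in law by $o(1)$ in total variation, uniformly in $0\le t\le T(1+\varepsilon)$.

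We refer to the last property as *stationarity*.

The maximum of $O(n)$ square integrable i.i.d. variables is $o_P(\sqrt n)$, so $R=o_P(1)$. The processes $N_e(nt)/n$ and $N_d(nt)/n$ are within $o_P(1)$ of the uniformly Lipschitz processes $U(nt)/n$ and $V(nt)/n$. Hence $\Xi$ is $C$-tight by Donsker's theorem. In particular, its increments over intervals of length $o_P(1)$ are $o_P(1)$.

Suppose that $\varepsilon\to0$. At idle times $Y=R+Q=o_P(\sqrt n)$, and $Y(0)\ge-o_P(\sqrt n)$. So (4.1) gives $I=o_P(\sqrt n)$, which means that the scaled idle time is $o_P(1)$. Consequently,
$$
\mathbb P(L(0)=0)\to0,\qquad \frac{N_v(nt)}n=\int_0^t\lambda_{J(u)}du+o_P(1),\quad v=e,d. \tag{4.4}
$$

### 4.2 Asymptotic BAR and proof of Theorem 3.1(i)

A *test function* is an $f$ with $f'\in C_c^\infty(\mathbb R)$. Put $\mathcal A_if=b_if'+\frac12\sigma_i^2f''$.

**Lemma 4.2.** *Let $\varepsilon\to0$, and let $\widehat Y=Y-c_n$ for arbitrary constants $c_n$.*

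*(a) For a test function $f$, stopping times $\rho\le\zeta\le T$ and events $\Lambda\in\mathcal F_\rho$,*
$$
\mathbb E\Big[1_\Lambda\Big(f(\widehat Y(\zeta))-f(\widehat Y(\rho))-\int_\rho^\zeta\mathcal A_Jf(\widehat Y)dt-\int_\rho^\zeta f'(\widehat Y)dI\Big)\Big]\to0 .
$$

*(b) Let $(\bar Y,\bar J)$ be a subsequential limit in law of $(\widehat Y(0),J(0))$, with infinite values allowed. Then the measure $\mathbb E[\sigma_{\bar J}^2;\bar Y\in dy]$ on $\mathbb R$ has a density $w$ such that $e^{Cy}w(y)$ is nondecreasing.*

*Proof.* (a) At an arrival, $Y$ jumps by $n^{-1/2}(1-T_A(j))$, which is independent of the past. By Taylor's formula and finite variance, the conditional mean jump of $f(\widehat Y)$ is
$$
\sigma_A^2f''(\widehat Y(t-))/(2n)+o(1/n),
$$
uniformly in the state. Departures are similar, and simultaneous events are processed one after the other. The expected number of jumps is $O(n)$.

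It remains to replace $dN_v(nt)/n$ by $\lambda_Jdt$ in the integral of $f''(\widehat Y)$. Since $I$ is nondecreasing and $\Xi$ is $C$-tight, the number of downcrossings by $\widehat Y$ of any given interval is tight. So is the number of upcrossings. Thus, for every $\eta>0$, the process $f''(\widehat Y)$ is within $\eta$ of a step function with a tight number of steps. Now (4.4) justifies the replacement in probability. It also holds in mean, because $N_v(nT)/n$ is bounded in $L^2$.

(b) Apply (a) on $[0,1]$ with $f'\ge0$. Stationarity gives $\mathbb E\mathcal A_{\bar J}f(\bar Y)\le0$. Denoting the measure by $W$, we get $W'\ge-CW$ in the sense of distributions. So $e^{Cy}W$ is a nondecreasing function. ∎

*Proof of Theorem 3.1(i).* By (4.2), $\bar q\to0$. Hence $Y=X+o_P(1)$, and $\{\nu^{(n)}\}$ is tight by Lemma 4.1. By Lemma 4.2(b), every limit point has the form $w(x)\sigma^{-2}(x)dx$.

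Take $f'\in C_c^\infty(0,\infty)$. Apply Lemma 4.2(a) up to time $1$, stopping at the first idle time with $f'(Y)\ne0$. W.h.p. no such time occurs. We obtain $\int(f''+\beta f')w\,dx=0$. Thus $w'=\beta w$ on $(0,\infty)$, and the limit point is $\nu$. ∎

### 4.3 Behavior at the thresholds

From now on the lag is one-sided. We call $[t-\varepsilon,t]$ the *window* at $t$, and say that it is *pure* if $J$ is constant on it. Let $G(t)$ be the average of $\gamma_J$ over this window. If $\varepsilon\to0$, then (2.b) gives
$$
Y=X+\delta_nG+o_P(1). \tag{4.5}
$$
Hence, for $0\le s\le t$,
$$
X(t)-X(s)=\sqrt n\int_s^t\big(\gamma_{J(u-\varepsilon)}-\gamma_{J(u)}\big)du+(\Xi+I)(t)-(\Xi+I)(s)+o_P(1). \tag{4.6}
$$

**Lemma 4.3.** *Let $\delta_n\to\delta\in(0,\infty)$. For each $T$, the oscillation of $X$ on $[-\varepsilon,T\varepsilon]$ and the oscillations of $Y$ and $G$ on $[0,T\varepsilon]$ tend to zero in probability.*

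*Proof.* By (4.4) and stationarity, $\mathbb EI(T\varepsilon)\to0$. This proves the claim for $Y$.

By Lemma 4.1 and (4.6), the pair $\big(X(\varepsilon t),\int_0^t\gamma_{J(\varepsilon u)}du\big)$ has subsequential limits $\big(x(t),\int_0^tg(u)du\big)$. Here $x$ is stationary and Lipschitz, $g$ is bounded and defined on $[-1,\infty)$, and
$$
x'(t)=\delta\,(g(t-1)-g(t))\quad\text{a.e.}
$$
For a.e. $t$ with $x(t)\in S_i$ we have $g(t)=\gamma_i$. Also $x'=0$ a.e. on the set where $x$ is $0$ or a threshold. So $gx'=(\Gamma(x))'$, where $\Gamma$ is continuous with slope $\gamma_i$ on $S_i$. Therefore
$$
g(t-1)^2-g(t)^2=\delta^{-2}x'(t)^2+2\delta^{-1}(\Gamma(x))'(t).
$$

Integrate over $[0,T]$. The left side is bounded uniformly in $T$. The variable $\Gamma(x(T))-\Gamma(x(0))$ is a bounded difference of identically distributed variables, so its mean is zero. Thus $T\,\mathbb E\int_0^1x'(t)^2dt$ is bounded in $T$, and $x$ is constant.

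Stationarity extends this conclusion to $[-\varepsilon,0]$. The claim for $G$ follows from (4.5). ∎

**Lemma 4.4.** *Let $\varepsilon\to0$, and let $\ell=\ell_i$ be attracting. Let $r>0$ be such that $3r$ is smaller than the widths of $S_i$ and $S_{i+1}$ and smaller than $\liminf\delta_n(\gamma_{i+1}-\gamma_i)$. Suppose that the event*
$$
\Lambda=\{\text{the window at }0\text{ is pure},\ r/4\le X(0)-\ell\le r/2\},
$$
*or its mirror image about $\ell$, has probability bounded away from zero. Then every limit point of $\nu^{(n)}$ has an atom at $\ell$.*

*Proof.* The two cases are symmetric, so consider $\Lambda$. Put $\widehat Y=Y-\delta_n\gamma_{i+1}$. Let $\zeta$ be the first time at which $|\widehat Y-\ell|\ge r$, or $|X-\ell|\ge2r$, or $t=T$.

On $\Lambda$ and for $t\le\zeta$, we have $I(t)=0$, and only levels $i$ and $i+1$ have been visited since time $-\varepsilon$. There are three possibilities for the window at $t$.

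- It is pure in level $i$. Then (4.5) gives $\widehat Y(t)\le\ell-3r+o_P(1)$, so w.h.p. this never happens.
- It is pure in level $i+1$. Then $X(t)=\widehat Y(t)+o_P(1)$.
- It is not pure. Apply (4.6) from the last crossing of the threshold. The integrand is directed toward $\ell$, so $X(t)=\ell+o_P(1)$.

Hence w.h.p. $\zeta$ is not caused by $X$. Moreover, $\widehat Y(t)<\ell$ implies $X(t)=\ell+o_P(1)$.

Choose a test function with $f(y)=-e^{-\kappa(y-\ell)}$ on $[\ell,\ell+r]$ and $f(\ell-r)=f(\ell+r)$. For large $\kappa$ and all $j$,
$$
\mathcal A_jf(y)\le-c+C1(y<\ell)\quad\text{on }[\ell-r,\ell+r].
$$
Lemma 4.2(a) gives
$$
C\,\mathbb E\Big[1_\Lambda\int_0^\zeta1(\widehat Y<\ell)dt\Big]\ge\mathbb E\big[1_\Lambda\big(f(\widehat Y(\zeta))-f(\widehat Y(0))+c\zeta\big)\big]-o(1).
$$
Take $T$ with $cT\ge4\sup|f|$. Whether $\zeta<T$ or $\zeta=T$, the right side is at least
$$
\big(f(\ell+r)-f(\ell+r/2)\big)\mathbb P(\Lambda)-o(1).
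$$
For every $\eta>0$, the left side is at most $CT\,\mathbb P(|X(0)-\ell|<\eta)+o(1)$. This proves the lemma. ∎

The next lemma is needed only for Theorem 3.2. It uses Harris's inequality [6]: two events that are both increasing, or both decreasing, in a sequence of independent real variables are nonnegatively correlated.

**Lemma 4.5.** *Let $\delta_n\to\delta\in(0,\infty)$, and let $\ell_i$ be repelling. Then no limit point of $\nu^{(n)}$ has an atom at $\ell_i$.*

*Proof.* Fix $\eta>0$, and fix $r>0$ smaller than half of $\delta\min_j\lambda_j$ and half of the widths of $S_i,S_{i+1}$. Let $\Lambda$ be the event that the window at $0$ lies in levels $i$ and $i+1$, and that
$$
|X(0)-\ell_i|<r,\qquad\gamma_{i+1}+\eta<G(0)<\gamma_i-\eta,\qquad R_e(0)+R_d(0)\le n^{1/8}.
$$
Limits of $Y(0)$ have no atoms by Lemma 4.2(b). In view of (4.5) and Lemma 4.3, it therefore suffices to show that $\mathbb P(\Lambda)\to0$.

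Use unscaled time. Modify the system by extending the two levels to half-lines and removing the boundary at zero. By Lemma 4.3, on $\Lambda$ this w.h.p. has no effect during $[0,2\tau]$, and $G$ changes by less than $\eta$. So it suffices to prove the following for the modified system. Uniformly over initial states in $\Lambda$, with probability at least $c$, the process $L$ stays in one level during $[\tau,2\tau]$.

Suppose that the arrivals lag. Then $U$ is determined on $[0,\tau]$ by the initial state, and $\mu^{(n)}(\cdot)$ is nonincreasing for large $n$.

We claim that $V(\tau)$ is nonincreasing in $\omega=(-T_A(j),T_S(j))_{j\ge1}$. Increase $\omega$, and consider the first time at which the new system has had more departures than the old one. Before that time its queue is at least as long, so its $V$ is no larger. Its service requirements are no smaller, so it cannot have had more departures. Thus no such time exists in $[0,\tau]$, and the claim follows.

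Put
$$
u=U(\tau),\qquad v=u+L(0)-\ell_i^{(n)},\qquad\Delta=A(u)-u-S(v)+v .
$$
Both $u$ and $v$ are of order $\sqrt n$, and $\Delta$ is nondecreasing in $\omega$. By the renewal central limit theorem, for each $\kappa>0$ both events $\{\pm\Delta\ge\kappa n^{1/4}\}$ have probability at least some $p_\kappa>0$ for large $n$.

On $\{V(\tau)\le v\}$ we have $L(\tau)-\ell_i^{(n)}\ge\Delta$. On $\{V(\tau)\ge v\}$ the reverse inequality holds. One of these two events has probability at least $1/2$. Harris's inequality therefore gives
$$
\mathbb P\big(|L(\tau)-\ell_i^{(n)}|\ge\kappa n^{1/4}\big)\ge p_\kappa/2 .
$$

On either side of the threshold, the speed $U'-V'$ is directed away from it, up to $O(n^{-1/2})$. The increment over $[\tau,2\tau]$ of the martingale $L-R_e+R_d-U+V$ has conditional variance $O(\sqrt n)$. The residuals are $o_P(n^{1/4})$ on $[0,2\tau]$. Fix $\kappa$ large. By Doob's inequality, $L$ then stays in one level during $[\tau,2\tau]$ with probability at least $p_\kappa/4-o(1)$.

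If the server lags, apply the same argument to $-L$, with the two renewal processes interchanged. ∎

### 4.4 Proof of Theorem 3.1(ii)

Suppose that $\nu^{(n)}\Rightarrow\nu$ along a subsequence on which $\delta_n$ is bounded away from zero. After passing to a further subsequence, one of the following three cases holds. We use repeatedly that $\nu$ has a positive density.

**Case 1: $\delta_n\to\delta\in(0,\infty)$.** By Lemma 4.3, the window at $0$ is pure w.h.p. By Lemma 4.4, no threshold is attracting. So $\gamma_i$ is nonincreasing in $i$ and not constant.

By (4.5), the density in Lemma 4.2(b), with $c_n=0$, is
$$
w(y)=\sum_{i=1}^Kw_0(y-\delta\gamma_i)\,1(y-\delta\gamma_i\in S_i).
$$
Let $k$ be the last index with $\gamma_k>\gamma_K$, and let $y^*=\max_{i\le k}(\ell_i+\delta\gamma_i)$. The terms with $i>k$ sum, almost everywhere, to a continuous function on $(\ell_k+\delta\gamma_K,\infty)$. This interval contains $y^*$. The other terms vanish to the right of $y^*$, and their sum is bounded away from zero just to its left. Thus $w$ jumps down at $y^*$, contradicting Lemma 4.2(b).

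**Case 2: $\delta_n\to\infty$ and $\varepsilon\to0$.** Call level $i$ *extremal* if $\gamma_i$ is maximal or minimal. Inside such a level, the integrand in (4.6) has a fixed sign. Since $\Xi$ is $C$-tight, the number of crossings during $[0,1]$ of any given compact subinterval of $S_i$ is tight, first in one direction and hence in both.

Suppose that $X(t)$ lies in a given compact subset of $S_i$ and that its window is not pure. Then the window contains a crossing of one of at most two fixed subintervals of $S_i$. Each crossing accounts for a set of such $t$ of measure at most $\varepsilon$. By stationarity,
$$
\mathbb P(J(0)\text{ is extremal and the window at }0\text{ is not pure})\to0. \tag{4.7}
$$

By Lemma 4.4, no attracting threshold borders an extremal level. Considering the first maximal level and the last minimal level, we see that $\gamma_1=0$ is maximal and $\gamma_K<0$ is minimal.

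Now $Y(0)\le X(0)+o_P(1)$, with equality on $\{J(0)=1\}$ by (4.7). So the density $w$ of Lemma 4.2(b), with $c_n=0$, is positive on $S_1$, and hence on $(0,\infty)$. In particular, $\mathbb P(Y(0)>\ell_{K-1}+1)$ does not tend to zero. But on this event w.h.p. $J(0)=K$ and the window is pure. Then
$$
Y(0)=X(0)+\delta_n\gamma_K+o_P(1)\to-\infty,
$$
a contradiction.

**Case 3: $\varepsilon$ is bounded away from zero.** Let $\gamma_i^{(n)}$ be $\lambda_i^{(n)}$ if the arrivals lag, and $-\mu_i^{(n)}$ if the server lags. Put
$$
d_i=\sqrt n\big(\max_j\gamma_j^{(n)}-\gamma_i^{(n)}\big).
$$
By (2.b), each $d_i$ converges in $[0,\infty]$. Let $\mathcal K=\{i:d_i\to0\}$, which is a nonempty proper set of levels. Its levels share one value $\lambda_*$ of $\lambda_i$, and $d_j\ge c\sqrt n$ if $\lambda_j\ne\lambda_*$. By (4.1), the process $Z=X+R$ satisfies
$$
Z(t)=Z(0)+\Xi(t)+I(t)+\int_0^t\big(d_{J(u)}-d_{J(u-\varepsilon)}\big)du. \tag{4.8}
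$$

Choose $r>0$ such that all levels are wider than $4r$. Choose $h\in(0,1)$ with $h<\inf_n\varepsilon$ and $h\max_i|b_i|<r/4$.

Define $\widetilde M$ as $M$, but with both counting processes replaced by $\lfloor n\lambda_*t\rfloor$. It is independent of $\mathcal F_0$ and converges to a nondegenerate Brownian motion. As long as there is no idleness and the integrals of $d_{J(u)}$ and $d_{J(u-\varepsilon)}$ are at most $1$, both counts are $n\lambda_*t+o_P(n)$. During that time $M=\widetilde M+o_P(1)$.

**(1st Step)** We show that, for $i\in\mathcal K$ and compact $H\subset S_i$,
$$
\int_0^1d_{J(u-\varepsilon)}1(X(u)\in H)\,du\to0\quad\text{in probability}. \tag{4.9}
$$
Take a test function such that $f'\ge0$ is supported in $S_i$ and $f'\ge1$ near $H$. Let $\zeta$ be the minimum of $1$ and the first time at which $|R|$ exceeds a small constant. Choose this constant so that, before $\zeta$, $Z\in\operatorname{supp}f'$ forces $J=i$ and $L>0$. Then $\zeta=1$ w.h.p.

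By (4.8), stationarity and the Taylor expansion in Lemma 4.2,
$$
\mathbb E\int_0^\zeta d_{J(u-\varepsilon)}f'(Z)du
=\mathbb E\int_0^\zeta b_if'(Z)du+\frac1{2n}\mathbb E\int_0^\zeta f''(Z(u-))\,d\big(\sigma_A^2N_e+\sigma_S^2N_d\big)(nu)+o(1).
$$
The right side is bounded. Applying this bound to a test function with larger support, we see that the time spent with $Z\in\operatorname{supp}f'$ and $\lambda_{J(u-\varepsilon)}\ne\lambda_*$ is $o_P(1)$.

Inside $S_i$, the last integrand in (4.8) is at most $o(1)$. So crossing numbers there are tight, as in Case 2. As in Lemma 4.2, we may then replace $dN_e(nu)/n$ and $dN_d(nu)/n$ by $dU(nu)/n$ and $dV(nu)/n$, and these by $\lambda_*du$. The right side therefore tends to $\int\mathcal A_if\,d\nu$. This is zero because $w_0'=\beta_iw_0$ on $S_i$, and (4.9) follows.

**(2nd Step)** We show that
$$
D:=\int_0^hd_{J(u-\varepsilon)}du\ \text{ is }o_P(1)\text{ on }\{J(0)\in\mathcal K\}. \tag{4.10}
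$$
Since $h<\varepsilon$, the variable $D$ is $\mathcal F_0$-measurable. Fix $i\in\mathcal K$ and a compact $H\subset S_i$. Let $\eta\in(0,1)$ be such that the closed $3\eta$-neighborhood $H'$ of $H$ lies in $S_i$.

The event $\{\sup_{t\le h}|b_it+\widetilde M(t)|<\eta\}$ is independent of $\mathcal F_0$, and its probability is bounded away from zero. Intersect it with $\{X(0)\in H,\ D>\eta\}$. On the intersection, (4.8) shows that w.h.p. $X$ stays in $H'$ until $\int_0^td_{J(u-\varepsilon)}du$ reaches $\eta$. By (4.9) for $H'$, we get
$$
\mathbb P(X(0)\in H,\ D>\eta)\to0.
$$
Letting $H$ exhaust $S_i$ proves (4.10).

**(3rd Step)** The $d_j$ with $j\notin\mathcal K$ are bounded away from zero. So (4.9) and stationarity give $\mathbb P(J(0)\notin\mathcal K,\ J(\varepsilon)\in\mathcal K)\to0$. Since $J(0)$ and $J(\varepsilon)$ have asymptotically the same law, also $\mathbb P(J(0)\in\mathcal K,\ J(\varepsilon)\notin\mathcal K)\to0$. Applying (4.10) at time $\varepsilon$, we conclude that
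$$
D':=\int_0^hd_{J(u)}du\ \text{ is }o_P(1)\text{ on }\{J(0)\in\mathcal K\}.
$$
On this event, (4.8) therefore reduces to
$$
X(t)=X(0)+\int_0^tb_{J(u)}du+\widetilde M(t)+o_P(1)
$$
for $t\le h$ before the first idle time.

Take adjacent levels $i\in\mathcal K$ and $j\notin\mathcal K$. With probability bounded away from zero, the following two independent events both occur.

- $X(0)$ is in level $i$, within $r/4$ of the common threshold.
- $\widetilde M$ stays within $r/4$ of the linear path that moves by $2r$ in the direction of level $j$ during $[0,h]$.

Then w.h.p. there is no idleness, and $J=j$ throughout $[h/2,h]$. Thus $D'\ge d_jh/2\ge c$, a contradiction.

The final equivalence in (ii) follows by combining this with (i). ∎

### 4.5 Computing the limiting distribution

We prove Theorem 3.2. By Lemma 4.1, we may pass to a subsequence on which $(X(0),Y(0),G(0),J(0))$ converges in law to $(\bar X,\bar Y,\bar G,\bar J)$. It suffices to show that $\bar X$ has law $\nu_\delta$.

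**(1st Step: the support of the limit)** The repelling thresholds divide the levels into *branches* $m=1,\dots,m^*$. For branch $m$, take the lines $y=x+\delta\gamma_i$ over its levels, and join them by vertical segments at its attracting thresholds. They form the graph of a continuous nondecreasing function $x=\Psi_m(y)$ on an interval with endpoints $p_m<q_m$.

Here $p_1=0$ and $q_{m^*}=\infty$. If $\ell_i$ separates branches $m$ and $m+1$, then
$$
q_m=\ell_i+\delta\gamma_i,\qquad p_{m+1}=q_m-r_i .
$$
Put $p_m^*=p_{m+1}\vee p_m$.

Define $\bar b_m(y)$ and $\bar\sigma_m^2(y)$ to be $b_i$ and $\sigma_i^2$ over level $i$, and interpolate linearly along the vertical segments. Let $\bar m$ be the branch of $\bar J$. We claim that $\bar X=\Psi_{\bar m}(\bar Y)$, and that the conditional means of $b_{\bar J}$ and $\sigma_{\bar J}^2$ given $(\bar m,\bar Y)$ are $\bar b_{\bar m}(\bar Y)$ and $\bar\sigma^2_{\bar m}(\bar Y)$.

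Away from the thresholds, this follows from Lemma 4.3 and (4.5). Thresholds with $a_i=0$ carry no mass by Lemma 4.2(b), and repelling ones carry none by Lemma 4.5. For the remaining thresholds, Lemma 4.3 and stationarity give
$$
\mathbb E[\phi(\bar X,\bar Y)\gamma_{\bar J}]=\mathbb E[\phi(\bar X,\bar Y)\bar G]
$$
for bounded uniformly continuous $\phi$. So, given $\bar X=\ell_i$ and $\bar Y=\ell_i+\delta\gamma_i+a_iu$, we have $\bar J=i+1$ with probability $u$. This proves the claim.

**(2nd Step: passages between branches)** W.h.p., no window at a time in $[0,2]$ meets three levels. Otherwise, let $t$ be the first such time. By Lemma 4.3, $t>2\varepsilon$ w.h.p. At time $t$, the path completes a crossing of some level $i$ with $2\le i\le K-1$, begun at a time $s>t-\varepsilon$.

If the crossing is upward, the window at $s$ meets only levels $i-1$ and $i$. Then (4.6) gives $\ell_i-\ell_{i-1}\le r_{i-1}+o_P(1)$. A downward crossing gives the same bound with $r_i$. Both contradict (3.1).

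A *transition period* is a maximal time interval during which the window meets both sides of a repelling threshold $\ell_i$. By Lemmas 4.3 and 4.5 and stationarity, these periods have total length $o_P(1)$ in $[0,2]$. W.h.p. none contains $0$ or $1$. During a period, $\Xi$ is constant up to $o_P(1)$, and the integrand in (4.6) is directed away from $\ell_i$.

Let $\ell_i$ separate branches $m$ and $m+1$. A period begins with $Y=q_m+o_P(1)$ if it starts from below, and with $Y=p_{m+1}+o_P(1)$ if it starts from above. It ends with $G=\gamma_J$.

Let $\kappa$ be half the minimum of $\ell_1$ and the positive $r_i$. Call the period *successful* if $X$ gets to distance $\kappa$ from $\ell_i$ on the opposite side. By the sign of the integrand, a successful period ends on the opposite side. There are two possibilities, with all statements holding w.h.p.

- *There is no idleness in the period.* Then $Y$ is constant up to $o_P(1)$. If the period ends on the opposite side, (4.5) places $X$ at distance $r_i+o_P(1)$ from $\ell_i$, so the period is successful.
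- *There is idleness.* Then $i=1$. The period started from above, since otherwise $G\le0$ would give $X\ge Y-o_P(1)\ge\ell_1-o_P(1)$. So it is successful. After reaching zero, $X$ remains $o_P(1)$ by (4.6), and the period ends with $Y=o_P(1)$. As $I$ is nondecreasing, this requires $p_2\le0$.

Thus the branch changes over a period exactly when the period is successful. Up to $o_P(1)$, the pair (branch, $Y$) then changes by one of the two moves
$$
(m,q_m)\to(m+1,q_m),\qquad(m+1,p_{m+1})\to(m,p_m^*). \tag{4.11}
$$

At idle times outside transition periods, the window is w.h.p. pure, so $Y=o_P(1)$. This is clear if $\ell_1$ is repelling. If $\gamma_2\ge\gamma_1$, it follows from Lemma 4.3 and from (4.6) applied since the last crossing of $\ell_1$.

**(3rd Step: the limiting BAR)** Take test functions $f_m$ such that $f_1'$ vanishes near $0$ and
$$
f_m(q_m)=f_{m+1}(q_m),\qquad f_m(p_m^*)=f_{m+1}(p_{m+1}),\qquad m<m^*. \tag{4.12}
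$$
Let $m(t)$ be the branch of $J(t)$, and put $F(t)=f_{m(t)}(Y(t))$.

Set $\rho_0=0$. Let $\zeta_j$ be the first time after $\rho_{j-1}$ at which $X$ is at distance at least $\kappa$ from branch $m(\rho_{j-1})$. Let $\rho_j$ be the first time from $\zeta_j$ on that lies in no transition period.

By (3.1), each landing point in (4.11) is at positive distance from the repelling ends of its branch. Between $\rho_j$ and $\zeta_{j+1}$, the term $I$ acts only near $Y=0$ in branch $1$. So $\Xi$ oscillates by at least a fixed amount on each such interval. The number of $j$ with $\zeta_j\le1$ is therefore tight.

Apply Lemma 4.2(a) with $f_{m(\rho_{j-1})}$ on $[\rho_{j-1}\wedge1,\zeta_j\wedge1]$. The $dI$ term is removed by stopping, as in Section 4.2. By (4.11) and (4.12), the boundary terms telescope up to $o_P(1)$. Since the transition periods have total length $o_P(1)$, we get, for each fixed $j$,
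$$
\mathbb E\Big[F(\rho_j\wedge1)-F(0)-\int_0^{\rho_j\wedge1}\mathcal A_{J(t)}f_{m(t)}(Y(t))dt\Big]\to0 .
$$
The expression in brackets is bounded uniformly in $j$ and $n$. Let $j\to\infty$, and use stationarity and the 1st Step. This gives
$$
\sum_m\int\big(f_m''+\bar\beta_mf_m'\big)w_m\,dy=0. \tag{4.13}
$$
Here $\bar\beta_m=2\bar b_m/\bar\sigma_m^2$ and $w_m(y)dy=\bar\sigma_m^2(y)\,\mathbb P(\bar m=m,\bar Y\in dy)$, both extended by zero outside $(p_m,q_m)$. The densities $w_m$ exist by Lemma 4.2(b).

**(4th Step: solving the BAR)** Additive constants in the $f_m$ are free. So (4.12) imposes on the derivatives only the constraints
$$
\int_{p_m^*}^{q_m}f_m'\,dy=\int_{p_{m+1}}^{q_m}f'_{m+1}\,dy,\qquad m<m^*.
$$
A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence (4.13) yields constants $k_m$ such that, in the sense of distributions,
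$$
w_m'-\bar\beta_mw_m=k_{m-1}1_{(p_m,q_{m-1})}-k_m1_{(p_m^*,q_m)} .
$$
The first term on the right is absent for $m=1$, and the second for $m=m^*$. The equation holds on $\mathbb R$ for $m\ge2$ and on $(0,\infty)$ for $m=1$. So $w_m$ is continuous there, and it vanishes at the repelling ends of its branch.

Return to the variable $x$. Let $\ell_i$ separate branches $m$ and $m+1$. By (3.1), the two intervals on the right side of the equation are disjoint. For $x\ge0$ within distance $r_i$ of $\ell_i$, on either side, the solution is therefore
$$
k_m\,e^{B(x)}\Big|\int_{\ell_i}^xe^{-B(z)}dz\Big| .
$$
On the remaining part of each level, it is a constant multiple of $e^{B(x)}$. Along the vertical segment $y=\ell_i+\delta\gamma_i+a_iu$ at an attracting threshold, it is multiplied by $e^{a_iB_i(u)}$.

Continuity within each branch now determines the solution up to one constant factor, and over the levels it is a multiple of $w_\delta$. Dividing by $\bar\sigma_m^2$ and mapping by $\Psi_m$ gives the density and the atoms of $\nu_\delta$. ∎

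## 5 Concluding remarks

The limit of [7] does not require the two speeds to switch simultaneously, but it does require them to be synchronized on a scale much finer than the diffusion time scale. For one-sided lags and speeds that are not all equal, Theorem 3.1 shows that the tolerance $o(n^{1/2})$ cannot be improved for any choice of the remaining parameters.

Three questions are not settled here.

- When both lags are positive, we have proved only the sufficient condition of Theorem 3.1(i).
- For one-sided lags much longer than $n^{1/2}$, we have excluded $\nu$ but have not identified the limiting behavior.
- If (3.1) fails, a jump from a repelling threshold may cross several levels. Theorem 3.1(ii) still applies, but we have no closed form for the limit.
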